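\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate,algorithm,algpseudocode}
\begin{document}

\title{The worst-case rate of the gradient method for ill-conditioned functions with quadratic gradient growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The gradient method under quadratic gradient growth}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine the leading term of the worst-case linear rate of the gradient method for non-convex functions with quadratic gradient growth. Let the curvature lie in $[\mu,L]$ with $\mu<0<L$, and fix a constant step length in $(0,2/L)$. We prove that the worst-case rate over all dimensions is $1-\kappa\mu_g+o(\mu_g)$ as the growth constant $\mu_g$ tends to zero, with $\kappa$ in closed form. For $L$-smooth functions and step length $1/L$, the factor $\frac{2L^2-2\mu_g^2}{2L^2+\mu_g^2}$ of Abbaszadehpeivasti, de Klerk and Zamani improves to the multi-step rate $\frac{2L-2\mu_g}{2L+\mu_g}$, and the resulting constant $\kappa=\frac{3}{2L}$ is best possible. The lower bound rests on an extension theorem that enforces the growth condition on the whole space. It shows that quadratics are not the worst case. We also obtain the asymptotically optimal constant step length, and the leading term of the rate for $(\gamma,\mu_s)$-quasar-convex functions as $\gamma\to0$.
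\keywords{Gradient method \and Quadratic gradient growth \and Restricted secant inequality \and Lower bound \and Performance estimation problem}
\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{P}
f^\star:=\min_{x\in\mathbb{R}^n}f(x),
\end{align}
for a differentiable function $f$ whose set of minimizers $X^\star$ is non-empty. Our subject is the worst-case behaviour of Algorithm \ref{Alg}.

\begin{algorithm}
\caption{Gradient method with a constant step length}\label{Alg}
\begin{algorithmic}
\State Choose $x^1\in\mathbb{R}^n$ and $t>0$.
\State For $k=1,2,\ldots$ set $x^{k+1}=x^k-t\nabla f(x^k)$.
\end{algorithmic}
\end{algorithm}

We write $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$ if both $\frac L2\|\cdot\|^2-f$ and $f-\frac\mu2\|\cdot\|^2$ are convex. The $L$-smooth functions correspond to $\mu=-L$. Throughout the paper,
\[
\mu<0<L,\qquad t\in\left(0,\tfrac2L\right).
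\]
The iterates then stay in $X=\{x:f(x)\le f(x^1)\}$. Linear convergence needs a further assumption, and we use the following one \cite{ADZ,NNG}, which is also called the restricted secant inequality \cite{ZY}.

\begin{definition}\label{D.QGG}
Let $\mu_g>0$. We say that $f$ has quadratic gradient growth on $X$ if each $x\in X$ has a nearest point $y$ in $X^\star$ such that
\begin{align}\label{QGG}
\langle\nabla f(x),x-y\rangle\ge\mu_g\|x-y\|^2.
\end{align}
\end{definition}

Abbaszadehpeivasti, de Klerk and Zamani showed that \eqref{QGG} yields the Polyak-\L ojasiewicz (P\L) inequality $\|\nabla f(x)\|^2\ge2\mu_p(f(x)-f^\star)$ with $\mu_p=\mu_g^2/L$. From this they derived the next bound.

\begin{theorem}{\cite[Section 3]{ADZ}}\label{T.ADZ}
If $f$ is $L$-smooth, has quadratic gradient growth on $X$, and $t=\frac1L$, then
\[
f(x^2)-f^\star\le\frac{2L^2-2\mu_g^2}{2L^2+\mu_g^2}\left(f(x^1)-f^\star\right).
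\]
\end{theorem}

They also found numerically that performance estimation \cite{DT,THG} gives a smaller factor, for which they had no formula. We ask how far the rate can be improved.

Sharper results under the P\L\ inequality, such as those in \cite{HL,PLexact}, cannot settle this question. Indeed, consider the even function with $f'(x)=\max\{\mu_gx,L\min\{x,1-x\}\}$ for $x\ge0$, where $\mu_g\le L$. It is $L$-smooth and satisfies \eqref{QGG}, while the point $x=1$ shows that $\mu_p\le2\mu_g^2/L$. If smoothness is weakened to an upper error bound, the rate $1-\mu_g^2/L^2$ is even optimal among first order methods \cite{GIGM}. For smooth functions, the best rate we know of follows from Hermant et al.\ \cite[Proposition 3]{HADR}. If $X^\star$ is a singleton, \eqref{QGG} implies $(\mu_g/L,L)$-quasar-convexity (see Definition \ref{D.QC}), and their result gives $1-\mu_g/L$ for $t=\frac1L$. On the other side, quadratics give $(1-\mu_g/L)^2$. The oracle lower bounds of \cite{HSS,YFL} for neighbouring classes determine orders of magnitude, but not constants.

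To describe our results, let $W_N$ be the supremum of
\begin{align}\label{WN}
\frac{f(x^{N+1})-f^\star}{d^2_{X^\star}(x^1)}
\end{align}
over all $n$, all $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$ and all $x^1\notin X^\star$ such that $f$ has quadratic gradient growth on $X$ with constant $\mu_g$. We call $q^\star=\limsup_{N\to\infty}W_N^{1/N}$ the \emph{worst-case rate}. Set $M=L-\mu$ and
\begin{align}\label{const}
a=\frac{-\mu L}{2M},\qquad
c=\begin{cases}t-at^2,&t\le\frac1L,\\[2pt]
\frac{t(2-Lt)(2-\mu t)}{2(2-(L+\mu)t)},&t\ge\frac1L,\end{cases}\qquad
\kappa=\frac{2tc}{c+at^2}.
\end{align}
We prove that, for fixed $\mu$, $L$ and $t$,
\begin{align}\label{main}
q^\star=1-\kappa\mu_g+o(\mu_g)\qquad\text{as }\mu_g\to0.
\end{align}
For $\mu=-L$ and $t=\frac1L$ one has $\kappa L=\frac32$, whereas the bounds above only place this constant between $1$ and $2$. In general $\kappa<2t$, so that quadratics are not the worst case when $\mu_g$ is small. Our upper bound holds for every $\mu_g$. The lower bound matches it to first order only, and we do not determine $q^\star$ for a fixed $\mu_g$.

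The main difficulty is the lower bound. Performance estimation imposes \eqref{QGG} at the iterates only, so its feasible solutions need not come from a function of the class. We overcome this by an extension theorem.

Section \ref{S.up} gives the upper bound. Section \ref{S.low} contains the extension theorem, the lower bound and the optimal step length. Section \ref{S.qc} applies these results to quasar-convex functions, and some open questions close the paper.

\subsubsection*{Notation}
The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. The distance from $x$ to $X^\star$ is $d_{X^\star}(x)$, and $B(x,r)$ is the closed ball with centre $x$ and radius $r$. We put $s_+=\max\{s,0\}$. Inequalities between vectors are componentwise.

\section{Linear convergence under quadratic gradient growth}\label{S.up}
This section bounds $W_N$ from above. We note for later use that the constants in \eqref{const} depend continuously on $(\mu,L)$ and satisfy
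\begin{align}\label{elem}
0<2a<L,\qquad c\ge\tfrac12t(2-Lt)>0.
\end{align}
We need the necessity part of the interpolation theorem for $\mathcal{F}_{\mu,L}$.

\begin{theorem}{\cite[Theorem 3.2]{RGP}}
Let $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$ have values $f^i,f^j$ and gradients $g^i,g^j$ at $x^i,x^j$. Then
\begin{multline}\label{Int}
f^i-f^j-\langle g^j,x^i-x^j\rangle\ge\\
\tfrac1{2M}\left(\|g^i-g^j\|^2+\mu L\|x^i-x^j\|^2-2\mu\langle g^i-g^j,x^i-x^j\rangle\right).
\end{multline}
\end{theorem}

Taking $x^i=y\in X^\star$ and $x^j=x$ gives, as in \cite{ADZ},
\begin{align}\label{val}
f(x)-f^\star\le a\|x-y\|^2+\tfrac LM\langle\nabla f(x),x-y\rangle-\tfrac1{2M}\|\nabla f(x)\|^2.
\end{align}
Along Algorithm \ref{Alg} we write $g^k=\nabla f(x^k)$ and $\Delta_k=f(x^k)-f^\star$. The next lemma is a rearrangement of the sufficient decrease inequalities of \cite{ADZ2,RGP}. We include the short proof.

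\begin{lemma}\label{L.desc}
Let $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$. Put $\beta=\frac{Lt}{2M}$ if $t\le\frac1L$, and $\beta=\frac{t}{2(2-(L+\mu)t)}$ otherwise. Then $E_k=\Delta_k+\beta\|g^k\|^2$ satisfies $E_{k+1}\le E_k-c\|g^k\|^2$.
\end{lemma}
\begin{proof}
Let $S=\frac1{2M}\left(\|g^{k+1}\|^2+(1-2\mu t+\mu Lt^2)\|g^k\|^2\right)$. Applying \eqref{Int} to $x^k$ and $x^{k+1}$ in both orders, we get
\begin{align*}
\Delta_k-\Delta_{k+1}&\ge S+\tfrac{Lt-1}{M}\langle g^k,g^{k+1}\rangle,\\
\Delta_{k+1}-\Delta_k&\ge S-\tfrac{1-\mu t}{M}\langle g^k,g^{k+1}\rangle-t\|g^k\|^2.
\end{align*}
If $t\le\frac1L$, insert $2\langle g^k,g^{k+1}\rangle\le\|g^k\|^2+\|g^{k+1}\|^2$ in the first inequality. If $t>\frac1L$, add the two with weights $1-\mu t$ and $Lt-1$, and divide by $2-(L+\mu)t>0$. In both cases,
\[
\Delta_k-\Delta_{k+1}\ge(c-\beta)\|g^k\|^2+\beta\|g^{k+1}\|^2,
\]
which is the claim.\qed
\end{proof}

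As in \cite{HADR}, we combine the distance and the function value in one potential. The gain comes from Lemma \ref{L.desc} and inequality \eqref{val}.

\begin{theorem}\label{T.up}
Let $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$ have quadratic gradient growth on $X$. Let
\[
b=a+\frac{L\mu_g}{M},\qquad\delta=\left(\beta-\frac1{2M}\right)_+,\qquad
\rho=\frac{2tc\mu_g}{c+bt^2+2t\delta\mu_g}.
\]
Then, for every $N$,
\begin{align}\label{up}
f(x^{N+1})-f^\star\le\tfrac L2(1+2\beta L)(1-\rho)^Nd^2_{X^\star}(x^1).
\end{align}
In particular, if $\mu=-L$ and $t=\frac1L$, then
\[
f(x^{N+1})-f^\star\le\frac{3L}4\left(\frac{2L-2\mu_g}{2L+\mu_g}\right)^Nd^2_{X^\star}(x^1).
\]
\end{theorem}
\begin{proof}
We may assume that $x^1\notin X^\star$. Let $y^k$ be the point that Definition \ref{D.QGG} associates with $x^k$, and put $d_k=\|x^k-y^k\|$ and $P_k=\langle g^k,x^k-y^k\rangle$. Then
\[
d_{k+1}^2\le\|x^{k+1}-y^k\|^2=d_k^2-2tP_k+t^2\|g^k\|^2.
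\]
For $w>0$, let $V_k=d_k^2+wE_k$. Lemma \ref{L.desc} and inequality \eqref{val} give, respectively,
\begin{align}
V_k-V_{k+1}&\ge2tP_k+(wc-t^2)\|g^k\|^2,\label{V1}\\
V_k&\le(1+wa)d_k^2+\tfrac{wL}MP_k+w\delta\|g^k\|^2.\label{V2}
\end{align}
As $\rho\delta<c$, we can take $w=t^2/(c-\rho\delta)$, so that $wc-t^2=\rho w\delta$. By the definition of $\rho$,
\[
(2t\mu_g-\rho)(c-\rho\delta)=\rho bt^2+\rho^2\delta\ge\rho bt^2,
\]
that is, $\rho(1+wb)\le2t\mu_g$. Using $d_k^2\le P_k/\mu_g$ in \eqref{V2}, we obtain
\[
\rho V_k\le\tfrac{\rho(1+wb)}{\mu_g}P_k+\rho w\delta\|g^k\|^2\le V_k-V_{k+1}.
\]
Since $V_1>0$ and $V_2\ge0$, this forces $\rho\le1$, and hence $V_{N+1}\le(1-\rho)^NV_1$. Finally, the descent lemma gives $\|g^k\|^2\le2L\Delta_k\le L^2d_k^2$. Therefore
\[
\left(\tfrac2L+w\right)\Delta_{N+1}\le V_{N+1},\qquad V_1\le\left(\tfrac2L+w\right)\tfrac L2(1+2\beta L)d_1^2,
\]
and \eqref{up} follows.\qed
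\end{proof}

Note that $\rho=\kappa\mu_g+O(\mu_g^2)$. The factor $\frac{2L-2\mu_g}{2L+\mu_g}$ is the P\L\ factor of \cite[Theorem 3]{ADZ}, with $\mu_p$ replaced by $\mu_g$ rather than by $\mu_g^2/L$.

The inequality $V_{k+1}\le(1-\rho)V_k$ uses only the constraints of the performance estimation problem in \cite[Section 3]{ADZ}, written for $N$ steps. For $t=\frac1L$, that relaxation cannot give a better rate for any $\mu_g$.

\begin{proposition}\label{P.pep}
Let $t=\frac1L$ and $\mu_g\in(0,L)$, so that
\[
q:=1-\rho=\frac{(L-\mu)(L-\mu_g)}{L(L-\mu+\mu_g)}.
\]
There are triples $(x^k,g^k,f^k)\in\ell_2\times\ell_2\times\mathbb{R}$, $k\ge1$, which together with $(0,0,0)$ satisfy \eqref{Int} for all pairs, and for which
\[
x^{k+1}=x^k-tg^k,\qquad\langle g^k,x^k\rangle=\mu_g\|x^k\|^2,\qquad f^{k+1}=qf^k>0.
\]
\end{proposition}
\begin{proof}
By scaling, let $L=1$. Put $z=1/M\in(0,1)$ and $s_j=1-z^j$ for $j\ge0$. Define $\phi\in\mathcal{F}_{\mu,1}(\mathbb{R})$ by $\phi(0)=0$ and $\phi'(s)=\min\{s,-\mu(1-s)\}$. For $j\ge1$ we have $\phi'(s_j)=(1-z)z^{j-1}=s_j-s_{j-1}$. For $i\ge1$, let
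\[
x^k_i=q^{i/2}s_{(i-k)_+},\qquad g^k_i=q^{i/2}\phi'(s_{(i-k)_+}),\qquad f^k=\sum_{i\ge1}q^i\phi(s_{(i-k)_+}).
\]
Inequality \eqref{Int} holds in each coordinate, and hence after summation. The first and third relations are immediate. For the second one, we sum geometric series:
\[
\frac{\langle g^k,x^k\rangle}{\|x^k\|^2}
=\frac{\sum_{j\ge1}q^j(1-z)z^{j-1}(1-z^j)}{\sum_{j\ge1}q^j(1-z^j)^2}
=\frac{1-q}{1+qz}=\mu_g.\quad\qed
\]
\end{proof}

Any finite number of these triples lie in a finite dimensional space, so they are feasible for the relaxation. They do not bound $q^\star$ from below, however. The separable function behind them has non-optimal stationary points and violates \eqref{QGG}.

\section{A lower bound under quadratic gradient growth}\label{S.low}
In this section, we construct functions that satisfy \eqref{QGG} everywhere and on which Algorithm \ref{Alg} is asymptotically as slow as Theorem \ref{T.up} allows.

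We begin with the extension theorem. Its proof takes a maximum along rays, which gives a weakly convex function that is non-decreasing along each ray. A Moreau envelope makes this function smooth, as in the conjugation arguments of \cite{THG}. We then add $\frac{\mu_g}2\|\cdot\|^2$ and cancel the gradient of this term at the data points.

\begin{theorem}\label{T.ext}
Let $r\in(0,1)$ and $\mu_g>0$. Let $(x^k,g^k,\psi^k)_{k\ge1}$ be a bounded sequence in $\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}$ with $0\ne x^k\to0$. Put $p^k=x^k-\frac1Lg^k$, $r_k=r\|x^k\|$ and
\[
Q_k(p)=\psi^k+\langle g^k,p-p^k\rangle-a\left(\|p-p^k\|-r_k\right)_+^2.
\]
Suppose that the following conditions hold for all $j,k\ge1$.
\begin{enumerate}[i)]
\item The balls $B(x^j,r_j)$ and $B(x^k,r_k)$ are disjoint if $j\ne k$.
\item $\langle g^k,x\rangle\ge(1+r)\mu_g\|x^k\|^2$ for $x\in B(x^k,r_k)$.
\item $Q_k(0)\le0$, and $\max\{0,Q_k(\tau p)\}\le Q_j(p)$ for $p\in B(p^j,r_j)$ and $\tau\in[0,1]$.
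\end{enumerate}
Then, with $\eta=21\mu_g/r$, there is $f\in\mathcal{F}_{\mu-\eta,L+\eta}(\mathbb{R}^n)$ with $X^\star=\{0\}$ and $f^\star=0$ that satisfies \eqref{QGG} on $\mathbb{R}^n$, and
\[
\nabla f(x^k)=g^k,\qquad f(x^k)=\psi^k+\tfrac1{2L}\|g^k\|^2+\tfrac{\mu_g}2\|x^k\|^2,\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
Define
\[
\psi(p)=\max\Big\{0,\sup_{k\ge1,\ \tau\in[0,1]}Q_k(\tau p)\Big\},\qquad
F(x)=\min_p\left\{\psi(p)+\tfrac L2\|x-p\|^2\right\}.
\]
The function $\psi$ is finite, because
\begin{align}\label{Qmax}
Q_k\le\psi^k+r_k\|g^k\|+\tfrac1{4a}\|g^k\|^2.
\end{align}
The Huber function $\|\cdot\|^2-(\|\cdot\|-r_k)_+^2$ is convex. Thus each $Q_k(\tau\,\cdot)+a\|\cdot\|^2$ is convex, and so is $\psi+a\|\cdot\|^2$. Hence $\chi=\psi+\frac L2\|\cdot\|^2$ is strongly convex with modulus $L-2a=L^2/M$. In terms of its conjugate, $\frac L2\|x\|^2-F(x)=\chi^*(Lx)$, which is convex and $M$-smooth. This means that $F\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$.

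By iii), $\psi\ge0=\psi(0)$, so $F(0)=0$. For $\tau\in[0,1]$ we have $\psi(\tau p)\le\psi(p)$. If $p$ attains the minimum for $x$, then
\[
F(\tau x)\le\psi(\tau p)+\tfrac L2\tau^2\|x-p\|^2\le F(x).
\]
Therefore $\langle\nabla F(x),x\rangle\ge0$ for all $x$.

Again by iii), $\psi$ coincides on $B(p^k,r_k)$ with $Q_k$, which is affine there. If $\|x-x^k\|<r_k$, then $p=x-\frac1Lg^k$ is a stationary point of the convex problem defining $F(x)$. Consequently,
\begin{align}\label{aff}
F(x)=\psi^k+\tfrac1{2L}\|g^k\|^2+\langle g^k,x-x^k\rangle,\qquad x\in B(x^k,r_k).
\end{align}

Next, write $z=x-x^k$ and $s=\|z\|^2/r_k^2$, and let $\varphi_k(x)=(1-s)_+^2\langle x^k,z\rangle$. This function is continuously differentiable, and it vanishes with its gradient when $s\ge1$. For $s<1$,
\[
\nabla\varphi_k(x)=(1-s)^2x^k-\tfrac{4(1-s)}{r_k^2}\langle x^k,z\rangle z.
\]
A second differentiation gives $\|\nabla^2\varphi_k(x)\|\le(3\cdot4+8)\|x^k\|/r_k=20/r$. Moreover,
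\begin{align}\label{bump}
\langle\nabla\varphi_k(x),x\rangle\le\|x^k\|^2+(1-s)(1-5s)\langle x^k,z\rangle\le(1+r)\|x^k\|^2.
\end{align}
By i) and $x^k\to0$, the series $\sum_k\varphi_k$ converges uniformly together with its gradient, and its sum is $\frac{20}r$-smooth. Thus
\[
f=F+\tfrac{\mu_g}2\|\cdot\|^2-\mu_g\sum_k\varphi_k
\]
belongs to $\mathcal{F}_{\mu-\eta,L+\eta}(\mathbb{R}^n)$. It has the stated values and gradients, since $\varphi_k(x^k)=0$ and $\nabla\varphi_k(x^k)=x^k$.

The inequality $\langle\nabla f(x),x\rangle\ge\mu_g\|x\|^2$ holds outside the balls because $\langle\nabla F(x),x\rangle\ge0$. It holds inside them by \eqref{aff}, \eqref{bump} and ii). As $f(0)=0$, integration along rays gives $f(x)\ge\frac{\mu_g}2\|x\|^2$, so $X^\star=\{0\}$.\qed
\end{proof}

The proof of Theorem \ref{T.up} suggests how to choose the data. Over a few steps, Lemma \ref{L.desc} should be almost tight. This calls for gradients with a constant part $u$ and an alternating part $\pm v$; such patterns occur in the worst cases for the gradient norm in \cite{RGP}. The next lemma selects $u$ and $v$. We put $\lambda=\frac2L-t$, and we let $o_j=1$ for odd $j$ and $o_j=0$ for even $j$.

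\begin{lemma}\label{L.pat}
Let $\theta>0$. For $u,v\ge0$ and $j\in\mathbb{Z}$, let $\pi^j=(-tuj,\ o_j\lambda v)$ and
\[
\Phi_j=a\|\pi^j\|^2-\langle(u,v),\pi^j\rangle-\theta j.
\]
There are $u,v$ such that $\inf_{j\ne0}\Phi_j>0$ and $u^2+v^2$ is smaller than, but arbitrarily close to, $\theta/c$.
\end{lemma}
\begin{proof}
We have
\[
\Phi_j=at^2u^2j^2+(tu^2-\theta)j-o_j\tfrac{(2-Lt)(2-\mu t)}{2M}v^2.
\]
If $t\le\frac1L$, take $v=0$ and $\theta/t<u^2<\theta/c$. Then $\Phi_1>0$ and $\Phi_{-1}=\theta-cu^2>0$, and $\Phi_j\ge|j|\min\{\Phi_1,\Phi_{-1}\}$. If $t>\frac1L$, take $u^2=\theta/t$ and
\[
v^2<\frac{-\mu Lt^2}{(2-Lt)(2-\mu t)}\,u^2=\frac\theta c-u^2.
\]
Then $\Phi_j\ge\Phi_1>0$ for $j\ne0$.\qed
\end{proof}

Over many steps, \eqref{val} should be almost tight, that is, $f(x^k)\approx a\|x^k\|^2$. To reconcile the two requirements, we bend the direction of $u$ slowly into a circle. We also add a small component of the gradient that uses up the remaining coordinates one after another, in the spirit of the chain constructions of \cite{HSS,YFL}. This component is negligible in one step, but it carries almost all of the distance to the minimizer.

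\begin{theorem}\label{T.low}
Let $K>\kappa$ and $A\in(0,a)$. For every sufficiently small $\mu_g>0$, there are $n=O(\mu_g^{-3/2})$, $x^1\ne0$ and $f\in\mathcal{F}_{\mu,L}(\mathbb{R}^n)$ with $X^\star=\{0\}$ and $f^\star=0$ such that \eqref{QGG} holds on $\mathbb{R}^n$, $f(x^1)\ge A\|x^1\|^2$, and Algorithm \ref{Alg} satisfies
\[
\frac{f(x^{k+1})}{f(x^k)}=\frac{\|x^{k+1}\|^2}{\|x^k\|^2}=1-K\mu_g,\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
The inequalities $K>\kappa$ and $A<a$ persist if $[\mu,L]$ is replaced by a slightly smaller interval. Hence it suffices to find such an $f$ in $\mathcal{F}_{\mu-\eta,L+\eta}(\mathbb{R}^n)$, with $\eta\to0$ as $\mu_g\to0$.

\emph{The data.} Since $1/\kappa=(1+t^2a/c)/(2t)$, Lemma \ref{L.pat} gives $\theta\in(A,a)$ and $u,v$ with
\[
\Phi:=\inf_{j\ne0}\Phi_j>0,\qquad u^2+v^2<\frac\theta c,\qquad\frac{1+t^2(u^2+v^2)}{2t}>\frac1K.
\]
Fix an integer $m$ so large that
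\begin{align}\label{m}
\frac1{4amt^2}\le\frac\Phi4,\qquad\Gamma^2:=u^2+v^2+\frac1{mt^2}\le\frac\theta c.
\end{align}
Then $\nu:=(1+t^2\Gamma^2)/(2t)>1/K$. Below we choose an integer $J$ that depends only on the constants fixed so far, and after that an angle $\omega\in(0,\pi)$. All asymptotic notation refers to $\mu_g\to0$ with these parameters fixed. Let
\[
h=\sqrt{K\mu_g},\qquad q=1-h^2,\qquad\sigma=\sqrt q,\qquad\ell=\lceil h^{-3}\rceil,\qquad n=\ell+3,
\]
where we assume $h<1$ and $\ell\ge m$. Let $e_i$ be the unit vectors of $\mathbb{R}^\ell$, with indices modulo $\ell$, and let $\bar e_k=\frac1m(e_k+\dots+e_{k+m-1})$. For $k\in\mathbb{Z}$, define
\begin{gather*}
g^k=h\sigma^k\left(\tfrac1t\bar e_k,\ u\cos k\omega,\ u\sin k\omega,\ (-1)^kv\right),\\
x^k=t\sum_{i\ge k}g^i,\qquad\psi^k=\theta q^k.
\end{gather*}
Then $x^{k+1}=x^k-tg^k$ and $\|g^k\|=\Gamma h\sigma^k$. There is an orthogonal matrix $U$ with $g^{k+1}=\sigma Ug^k$ for all $k$, and hence $x^{k+1}=\sigma Ux^k$.

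We apply Theorem \ref{T.ext} with $r=h^{3/2}/\|x^0\|$, so that $r_k=\sigma^kh^{3/2}$. We use its notation for all $k\in\mathbb{Z}$. As $Q_k(\sigma^kU^kp)=q^kQ_0(p)$, it is enough to check its conditions for $k=0$ and $j\in\mathbb{Z}$.

\emph{Norms and distances.} Let $\xi^k=h\sum_{i\ge k}\sigma^i\bar e_i$ consist of the first $\ell$ coordinates of $x^k$. For $j\ge1$ and $\tau\in[0,1]$,
\begin{align}\label{comp}
\xi^0-\tau\xi^j\ge h\sum_{i=0}^{j-1}\sigma^i\bar e_i\ge h\sum_{i=m-1}^{j-1}\sigma^ie_i\ge0.
\end{align}
The $e_i$ have non-negative inner products, and $h^2\sum_{i=0}^{j-1}q^i=1-q^j$. Thus
\begin{align}\label{far}
\|x^0-\tau x^j\|^2\ge1-q^j-mh^2.
\end{align}
Letting $j\to\infty$ gives $\|x^0\|^2\ge1-mh^2$. On the other hand, $\xi^0$ is an average of cyclic shifts of $h\sum_{i\ge0}\sigma^ie_i$, whose squared norm is $(1+\sigma^\ell)/(1-\sigma^\ell)\to1$. The last three coordinates of $x^0$ are geometric series with ratios $\sigma\exp(\pm\mathrm{i}\omega)$ and $-\sigma$, so they are $O(h)$. Hence $\|x^0\|\to1$.

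Expanding $\|x^0-tg^0\|^2=q\|x^0\|^2$ now gives
\begin{align}\label{P0}
\langle g^0,x^0\rangle=\tfrac{h^2}{2t}\left(\|x^0\|^2+t^2\Gamma^2\right)=(\nu+o(1))h^2.
\end{align}

\emph{Conditions i) and ii).} By symmetry, i) needs checking only for $j\ge1$. For these $j$ and small $h$, \eqref{comp} gives $\|x^0-x^j\|\ge h/\sqrt m>r_0+r_j$. On $B(x^0,r_0)$ we have $\langle g^0,x\rangle=(\nu+o(1))h^2$ by \eqref{P0}, while $(1+r)\mu_g\|x^0\|^2=(1/K+o(1))h^2$. As $\nu>1/K$, condition ii) holds.

\emph{Condition iii).} Let $p\in B(p^j,r_j)$ and $\tau\in[0,1]$. For small $h$,
\begin{align}\label{Qj}
Q_j(p)\ge q^j\left(\theta-\Gamma h^{5/2}\right)>0.
\end{align}
We prove $Q_0(\tau p)\le Q_j(p)$ in three cases.

\emph{Case 1: $|j|\ge J$.} Put $\theta'=\frac12(a+\theta)$ and $C_1=1+2\Gamma/L$. Suppose that $j\ge1$, and let $R=\|x^0-\tau x^j\|$. Then $\|\tau p-p^0\|$ differs from $R$ by at most $C_1h$. Since $(R-\epsilon)_+^2\ge R^2-2\epsilon R$ for $\epsilon\ge0$,
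\[
Q_0(\tau p)\le\theta+\Gamma h(R+C_1h)-aR^2+2a(C_1+1)hR\le\theta-\theta'R^2+Ch^2,
\]
where $C$ depends only on $a$, $\theta$, $\Gamma$ and $L$. By \eqref{Qmax}, we may enlarge $C$ so that also $Q_0\le\theta+Ch^2$ everywhere. With $C'=C+\Gamma+am$, inequalities \eqref{far} and \eqref{Qj} yield
\[
Q_j(p)-Q_0(\tau p)\ge
\begin{cases}
(\theta'-\theta)(1-q^j)-C'h^2,&j\ge1,\\
q^j\left(\theta(1-q^{|j|})-C'h^2\right),&j\le-1.
\end{cases}
\]
Choose $J$ with $J\min\{\theta,\theta'-\theta\}>C'$; this choice does not involve $\omega$. As $(1-q^J)/h^2\to J$, for small $h$ the right-hand side is positive for all $|j|\ge J$. Taking $\tau=0$ and $p=p^j$ and letting $j\to\infty$, we also get $Q_0(0)\le0$.

\emph{Case 2: $0<|j|<J$.} Here $p^j-p^0$ is a fixed linear combination of finitely many $g^i$, so its norm is $O(h)$. Consider
\[
H_j=\langle g^0,p^j-p^0\rangle-a\|p^j-p^0\|^2.
\]
By completing the square and \eqref{m}, the first $\ell$ coordinates contribute at most $h^2/(4amt^2)\le\Phi h^2/4$ to $H_j$. The last three coordinates of $g^0/h$ are $(u,0,v)$. Those of $(p^j-p^0)/h$ are continuous in $(\sigma,\omega)$ and equal $(-tuj,0,o_j\lambda v)$ at $(1,0)$. At that point they contribute $-\theta j-\Phi_j$ to $H_j/h^2$. We can therefore fix $\omega>0$ so small that, for small $h$,
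\begin{align}\label{near}
H_j\le-\left(\theta j+\tfrac\Phi2\right)h^2,\qquad0<|j|<J.
\end{align}

Put $y=p-p^0$ and $s=1-\tau$, so that $\tau p-p^0=y-sp$. We have $\|p-p^j\|=O(h^{3/2})$, $\|y\|=O(h)$, $\|p^j\|=\sigma^j\|p^0\|$ and $\|p^0\|\to1$. Together with \eqref{P0}, this gives
\[
2\langle p,y\rangle=\|p\|^2-\|p^0\|^2+\|y\|^2=O(h^{3/2}),\qquad\langle g^0,p\rangle=O(h^2).
\]
Hence, uniformly in $p$ and $\tau$,
\begin{align*}
Q_0(\tau p)&\le\theta+\langle g^0,y-sp\rangle-a\|y-sp\|^2+2ah^{3/2}\|y-sp\|\\
&\le\theta+H_j+O(h^{5/2})+O(h^{3/2})s-a\|p\|^2s^2\\
&\le\theta-\left(\theta j+\tfrac\Phi2\right)h^2+O(h^{5/2}).
\end{align*}
The last step uses \eqref{near} and the fact that the terms containing $s$ add up to at most $O(h^3)$. By \eqref{Qj}, $Q_j(p)\ge\theta-\theta jh^2-O(h^{5/2})$, which settles this case.

\emph{Case 3: $j=0$.} By \eqref{P0},
\[
2t\langle g^0,p\rangle=\left(2t\nu-\tfrac{2t}L\Gamma^2+o(1)\right)h^2=\left(1-t\lambda\Gamma^2+o(1)\right)h^2.
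\]
This is positive for small $h$, because \eqref{elem} and \eqref{m} give $t\lambda\Gamma^2\le2\theta/L<1$. Therefore
\[
Q_0(\tau p)\le\theta+\langle g^0,\tau p-p^0\rangle\le\theta+\langle g^0,p-p^0\rangle=Q_0(p).
\]

\emph{Conclusion.} Theorem \ref{T.ext} provides $f$ with $\eta=21\mu_g/r=O(h^{1/2})$. As $\nabla f(x^k)=g^k$, Algorithm \ref{Alg} generates the points $x^k$ from $x^1$. Finally,
\[
f(x^k)=q^k\left(\theta+\tfrac{\Gamma^2h^2}{2L}+\tfrac{\mu_g}2\|x^0\|^2\right),\qquad\|x^k\|^2=q^k\|x^0\|^2,
\]
and the ratio of these two quantities tends to $\theta>A$.\qed
\end{proof}

Combining the two bounds proves \eqref{main}. For short steps, it also identifies the factor in front of the rate.

\begin{corollary}\label{C.main}
Fix $\mu<0<L$ and $t\in(0,\frac2L)$, and let $\mu_g\to0$.
\begin{enumerate}[i)]
\item The worst-case rate is $q^\star=1-\kappa\mu_g+o(\mu_g)$.
\item If $t\le\frac1L$ and $N\mu_g\to T\in(0,\infty)$, then $W_N\to a\exp(-\kappa T)$.
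\end{enumerate}
In particular, if $\mu=-L$ and $t=\frac1L$, the limit in ii) is $\frac L4\exp\left(-\frac{3T}{2L}\right)$.
\end{corollary}
\begin{proof}
Theorem \ref{T.low} gives $W_N\ge A(1-K\mu_g)^N$ for all $N$ once $\mu_g$ is small. Since $K>\kappa$ and $A<a$ are arbitrary, both lower bounds follow. The upper bound in i) is Theorem \ref{T.up}.

For the upper bound in ii), we use the notation of the proof of that theorem, with $f$ rescaled so that $d_1=1$. Now $\delta=0$, and $w=t^2/c\le2t$ by \eqref{elem}. So \eqref{V1} and \eqref{V2} give $V_2\le V_1-2tP_1\le1+wa$. By Lemma \ref{L.desc}, there is $k\in[N-\sqrt N,N]$ with $\|g^k\|^2\le E_1/(c\sqrt N)$. Both $E_1$ and $d_k^2\le V_2$ are bounded independently of $f$. Hence \eqref{val} gives $\Delta_k\le ad_k^2+o(1)$ uniformly in $f$, and
\[
(1+wa)\Delta_k\le aV_k+o(1)\le a(1+wa)(1-\rho)^{k-2}+o(1).
\]
It remains to note that $\Delta_{N+1}\le\Delta_k$ and $k\rho\to\kappa T$.\qed
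\end{proof}

By Corollary \ref{C.main}, the best constant step length for ill-conditioned problems is the one that maximizes $\kappa$.

\begin{proposition}
The function $t\mapsto\kappa$ has a unique maximizer $t^\star$ on $(0,\frac2L)$. It is the unique solution in $(\frac1L,\frac2L)$ of
\[
\frac1{(2-Lt)^2}-\frac1{(2-\mu t)^2}=\frac1{4a^2t^2}.
\]
\end{proposition}
\begin{proof}
On $(0,\frac1L]$, $\kappa=2(t-at^2)$ is increasing. On $[\frac1L,\frac2L)$, partial fractions give
\[
\frac2\kappa=\frac1t+\frac{2a}M\left(\frac{-\mu}{2-Lt}+\frac L{2-\mu t}\right).
\]
This function is strictly convex and tends to infinity at $\frac2L$. Its derivative is $4a^2\left((2-Lt)^{-2}-(2-\mu t)^{-2}\right)-t^{-2}$, which is negative at $\frac1L$ because $2a<L$.\qed
\end{proof}

For $L$-smooth functions, the equation reads $(4-L^2t^2)^2=2L^3t^3$. It gives $t^\star\approx1.342/L$ and $\kappa\approx1.667/L$. In contrast, the optimal step length $2/(L+\mu_g)$ for quadratics tends to $2/L$.

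\section{Quadratic gradient growth: relation to quasar-convexity}\label{S.qc}
In this section, we show that the same example determines the leading term of the rate for a second class considered in \cite{ADZ}.

\begin{definition}{\cite[Definition 1]{HSS}}\label{D.QC}
Let $\gamma\in(0,1]$ and $\mu_s>0$. We say that $f$ is $(\gamma,\mu_s)$-quasar-convex on $X$ if, for some $x^\star\in X^\star$,
\begin{align}\label{QC}
\langle\nabla f(x),x-x^\star\rangle\ge\gamma\left(f(x)-f^\star+\tfrac{\mu_s}2\|x-x^\star\|^2\right),\qquad x\in X.
\end{align}
\end{definition}

Inequality \eqref{QC} forces $X^\star=\{x^\star\}$. For $L$-smooth functions and $t=\frac1L$, the factor obtained in \cite{ADZ} is $\frac{2L-2\mu_s\gamma^2}{2L+\mu_s\gamma^2}$. Hermant et al.\ \cite[Proposition 3]{HADR} prove the rate $1-\gamma\mu_st$ when $\mu_s\le L$ and $t\le\frac1L$. We define $q_s^\star$ in the same way as $q^\star$, with \eqref{QC} in place of \eqref{QGG}.

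\begin{theorem}
Fix $\mu<0<L$, $t\in(0,\frac2L)$ and $\mu_s>0$. Then, as $\gamma\to0$,
\[
q_s^\star=1-\min\left\{t\mu_s,\ \kappa\left(a+\tfrac{\mu_s}2\right)\right\}\gamma+o(\gamma).
\]
\end{theorem}
\begin{proof}
We start with the lower bound. For small $\gamma$, the function $\frac{\gamma\mu_s}{2(2-\gamma)}x^2$ belongs to the class, and its rate is $1-t\mu_s\gamma+O(\gamma^2)$. Next, let $f$ be given by Theorem \ref{T.low} with $\mu_g=\frac\gamma{1-\gamma}(a+\frac{\mu_s}2)$, and put $P=\langle\nabla f(x),x\rangle\ge0$. By \eqref{val} and \eqref{QGG},
\[
\gamma\left(f(x)+\tfrac{\mu_s}2\|x\|^2\right)\le(1-\gamma)\mu_g\|x\|^2+\gamma P\le P.
\]
So $f$ belongs to the class as well. Its rate is $1-K\mu_g$, where $K>\kappa$ is arbitrary.

For the upper bound, we use the notation of the proof of Theorem \ref{T.up} with $y^k=x^\star$. Fix $w>t^2/c$, and let
\[
\Lambda=\max\left\{\frac2{\mu_s},\ \frac{1+wa}{a+\mu_s/2}\right\},\qquad\Delta_k'=\min\{\Delta_k,ad_k^2\}.
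\]
The inequality $d_k^2+ws\le\Lambda(s+\frac{\mu_s}2d_k^2)$ holds for $s=0$ and $s=ad_k^2$, and hence for $s=\Delta_k'$. Moreover, $\Delta_k-\Delta_k'\le P_k$ by \eqref{val}. Thus \eqref{QC} gives
\[
V_k\le\left(\tfrac\Lambda\gamma+w\right)P_k+w\beta\|g^k\|^2.
\]
Let $\rho_s=2t\gamma/(\Lambda+w\gamma)$. For small $\gamma$ we have $\rho_sw\beta\le wc-t^2$, so \eqref{V1} implies $V_{k+1}\le(1-\rho_s)V_k$. As in Theorem \ref{T.up}, it follows that $q_s^\star\le1-\rho_s$. Finally, $2t/\Lambda$ tends to the stated minimum as $w\downarrow t^2/c$.\qed
\end{proof}

For $\mu=-L$ and $t=\frac1L$, the coefficient of $\gamma$ is $\min\{\frac{\mu_s}L,\frac38+\frac{3\mu_s}{4L}\}$. So the rate $1-\gamma\mu_s/L$ is exact to first order in $\gamma$ precisely when $\mu_s\le\frac32L$.

\section{Concluding remarks}
We found the leading term of the worst-case rate of the gradient method under quadratic gradient growth, for every negative minimum curvature and every constant step length in $(0,\frac2L)$. Over many steps, the rate in Theorem \ref{T.ADZ} can be improved to $1-\frac{3\mu_g}{2L}+o(\mu_g)$ and no further. The exact value of $q^\star$ for a fixed $\mu_g$ remains open. The dimension of our example grows as $\mu_g\to0$, and we do not know the leading constant in a fixed dimension. It would also be of interest to find this constant for variable step lengths and for fast gradient methods.

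\end{document}
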